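\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\tr}{\operatorname{tr}}

\title{Noncommutative Carleson embedding by Bregman divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\begin{abstract}
We prove Carleson's inequality for operator-valued Carleson sequences and the noncommutative maximal norm, in finite von Neumann algebras and with an absolute constant. For $1<p<\infty$ it gives a dimension-free Carleson embedding for matrix measures whose density is split equally between the two sides of the function. The proof uses Bregman divergence to construct a running maximum of an adapted sequence of operators.
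\end{abstract}
\maketitle

\section{Introduction}
Our main result is Carleson's inequality for operators. Let $\M$ be a von Neumann algebra with a finite faithful normal trace $\tau$. Let $\M_1\subset\M_2\subset\dots$ be unital von Neumann subalgebras, not necessarily distinct, with trace-preserving conditional expectations $\E_n$. A sequence $(x_n)$ is \emph{adapted} if $x_n\in\M_n$. An adapted sequence of positive operators $(\alpha_n)_{n=1}^N$ is \emph{Carleson} if
\begin{equation}\label{carl}
\E_k\sum_{n=k}^N\alpha_n\le 1,\quad k=1,\dots,N.
\end{equation}
Throughout, $r,s\ge0$, $1/p=r+s>0$, $\|x\|_p=\tau(|x|^p)^{1/p}$, $\|x\|$ is the operator norm, and zeroth powers equal $1$.

\begin{theorem}\label{C}
There is an absolute constant $C$ such that for all $r,s\le 1/2$, all Carleson sequences $(\alpha_n)$, $(\beta_n)$ and every adapted sequence $x=(x_n)_{n=1}^N$,
\begin{equation}\label{main}
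\Bigl(\sum_{n=1}^N\|\alpha_n^{r}x_n\beta_n^{s}\|_p^p\Bigr)^{1/p}\le C\|x\|_{r,s},
\end{equation}
where
\[
\|x\|_{r,s}=\inf\bigl\{\tau(a)^r\tau(b)^s\max_n\|y_n\|:\ x_n=a^ry_nb^s,\ a,b\in L^1(\M)_+,\ y_n\in\M\bigr\}.
\]
If $r>1/2$ or $s>1/2$, then \eqref{main} does not hold with any constant depending only on $r$ and $s$.
\end{theorem}

For $r=s$ the quantity $\|x\|_{r,s}$ is the maximal norm of $L^p(\M;\ell^\infty)$, introduced by Pisier \cite{Pisier} and Junge \cite{Junge}. For $r\ne s$ it is the asymmetric maximal norm, see Hong, Junge and Parcet \cite{HJP}. The central case is $r=s=1/2$. It implies that if $x_n$ are self-adjoint and adapted, then
\begin{equation}\label{p1}
\sum_n\tau(\alpha_nx_n)\le C\tau(a)\quad\text{whenever } -a\le x_n\le a \text{ for all } n.
\end{equation}
The choice $x_n=a\mathbf 1_{n\ge k}$ with $0\le a\in\M_k$ shows that \eqref{carl}, up to a constant, is also necessary for \eqref{p1}.

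If $\M$ is commutative, then $\|x\|_{r,s}=\|\max_n|x_n|\|_p$, and \eqref{main} is the inequality behind the embedding theorem of Carleson \cite{Carleson}, see Stein \cite[Chapter II]{Stein}. Nazarov, Treil and Volberg \cite{NTV} discovered that the $L^2$ embedding theorem fails for operator-valued measures. For $m\times m$ matrices the norm of the embedding is at most of order $\log m$, see also Katz \cite{Katz}, and Nazarov, Pisier, Treil and Volberg \cite{NPTV} proved that this order is attained. The matrix-weighted theorem of Culiuc and Treil \cite{CT} depends on the dimension, too. We refer to Mei \cite{Mei} for the role of operator-valued Carleson measures in the theory of BMO.

The counterexamples concern $r=1/2$, $s=0$. By Theorem~\ref{C}, the only step of the classical argument which breaks down there is the maximal inequality. Where that inequality holds, we recover the embedding.

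\begin{corollary}\label{mart}
Let $r,s<1/2$. For Carleson sequences $(\alpha_n)$, $(\beta_n)$ and $f\in L^p(\M)$,
\begin{equation}\label{emb}
\Bigl(\sum_{n}\|\alpha_n^{r}(\E_nf)\beta_n^{s}\|_p^p\Bigr)^{1/p}\le \frac{C}{(1-2r)(1-2s)}\|f\|_p,
\end{equation}
where $C$ is absolute. If $r\ge1/2$ or $s\ge1/2$, then no constant depending only on $r$ and $s$ suffices.
\end{corollary}

Thus the symmetric embedding, $r=s$, holds for all $1<p<\infty$, and the one-sided embedding, $s=0$, holds exactly for $p>2$. Next comes the version for the Poisson integral $Pf$. We write $\ell(I)$ for the side length of a cube $I$ and $S_p$ for the Schatten class.

\begin{corollary}\label{half}
Let $r,s<1/2$. Let $\nu$ be a Borel measure on $\R^d\times(0,\infty)$, and let $W$ be a Borel function with values in positive semidefinite $m\times m$ matrices. Assume that $\int_{I\times(0,\ell(I)]}W\dd\nu\le|I|\,\mathrm{Id}$ for all cubes $I\subset\R^d$. Then for matrix-valued $f\in L^p(\R^d;S_p)$,
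\[
\int\|W^r(Pf)W^s\|_{S_p}^p\dd\nu\le C(d,r,s)\int_{\R^d}\|f(y)\|_{S_p}^p\dd y,
\]
with a constant independent of $m$.
\end{corollary}

The scalar proof of \eqref{main} is a summation by parts against the running maximum $\max_{k\le n}|x_k|$, which is adapted and increasing. Two operators need not have a maximum, and the operators $a,b$ in the definition of $\|x\|_{r,s}$ depend on the whole sequence, including its future. Our main task is to show that a running maximum exists nonetheless, for every $0<p<\infty$.

\begin{theorem}\label{R}
Let $(x_n)_{n=1}^\infty$ be adapted and $\varepsilon>0$. There are adapted sequences of positive invertible operators $(A_n)$, $(B_n)$ such that $A_n$, $A_n^{2r}$, $B_n$, $B_n^{2s}$ increase with $n$, and
\begin{equation}\label{run}
\|A_n^{-r}x_nB_n^{-s}\|\le4,\qquad \tau(A_n+B_n)\le K\|(x_k)_{k=1}^n\|_{r,s}^p+\varepsilon,\qquad n=1,2,\dots,
\end{equation}
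where $K=2\cdot10^8(1\vee2r\vee2s)^2$.
\end{theorem}

For instance, let $x_n$ be self-adjoint, $p\ge1$ and $r=s$. Then $M_n=4(A_n+B_n)^{1/p}$ is adapted and increasing, and $-M_n\le x_n\le M_n$. Up to an arbitrarily small error, $\|M_n\|_p$ is at most an absolute multiple of the norm of any two-sided majorant of $x_1,\dots,x_n$.

The closest earlier constructions that we know start from the projections of Cuculescu \cite{Cuculescu}. Junge and Xu \cite{JX2} and Cadilhac and Ricard \cite{CR} turn such projections into majorants of $L^p$ martingales for $p>1$. That method interpolates a weak type estimate, while Theorem~\ref{R} applies to arbitrary adapted sequences and includes $p\le1$.

Our starting point is the proof of the Burkholder inequality by Bogdan and Wi\k{e}cek \cite{BW}. They telescope a convex function along the process and control the increments by its Bregman divergence. For $p>2$ they also use Garsia's summation by parts \cite{Garsia}. We use the first device to construct $A_n$ and $B_n$, and the second to deduce Theorem~\ref{C}. The operators $A_n,B_n$ are raised in small steps, and each step is paid for by a potential involving the unknown $a$ and $b$. This kind of accounting is customary for online algorithms, see Buchbinder and Naor \cite{BN}, and Tsuda, R\"atsch and Warmuth \cite{TRW} for matrix entropy as a potential.

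Here are two complements. Scalar Carleson sequences are \emph{sparse}, that is, $\alpha_n=\E_nu_n$ with $u_n\ge0$ and $\sum u_n\le1$, see Lerner and Nazarov \cite{LN}. For operators one needs a difference of two sparse sequences.

\begin{corollary}\label{sparse}
Every Carleson sequence has the form $\alpha_n=\E_n(u_n-v_n)$, where $u_n,v_n\ge0$ and $\sum_n(u_n+v_n)\le C$, with the constant of Theorem~\ref{C}. No absolute constant suffices if one requires $v_n=0$.
\end{corollary}

For $p>1$ we claim only that \eqref{carl} is sufficient for the embedding. In the special case of vector-valued functions, a separate and simpler argument gives a necessary and sufficient condition.

\begin{proposition}\label{vec}
Let $2<p<\infty$. Let $T_n$ be random $m\times m$ matrices adapted to a filtration $(\F_n)$ of a probability space. Assume that
\begin{equation}\label{test}
\E\Bigl[\sum_{n\ge k}|T_n\xi|^p\Bigm|\F_k\Bigr]\le|\xi|^p,\quad \xi\in\CC^m,\ k\ge1.
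\end{equation}
Then for $\CC^m$-valued $f\in L^p$ and $f_n=\E[f|\F_n]$ we have $(\sum_n\E|T_nf_n|^p)^{1/p}\le \frac{Cp}{p-2}\|f\|_p$, where $C$ is absolute. For $1\le p\le2$ there is no such bound independent of $m$.
\end{proposition}

The necessity of \eqref{test}, up to a constant, is seen from $f=\xi\mathbf 1_E$ with $E\in\F_k$.

Theorem~\ref{R} is proved in Section~\ref{s.R}, its consequences and Proposition~\ref{vec} in Section~\ref{s.C}, and all the negative statements in Section~\ref{s.S}. As for the constants, we obtain $C=8\cdot10^8$ in \eqref{main} and have not tried to lower it. For fixed $s$ the factor $(1-2r)^{-1}$ in \eqref{emb} has the right order as $r\to1/2$.

Let $\PP$ be the set of positive invertible elements of $\M$. For a convex $\varphi\in C^1(0,\infty)$ the Bregman divergence on $\PP$ is
\begin{equation}\label{breg}
F_\varphi(X,Y):=\tau\bigl(\varphi(Y)-\varphi(X)-\varphi'(X)(Y-X)\bigr)\ge0.
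\end{equation}
The inequality is Klein's: $F_\varphi(X,Y)$ is the integral of the scalar divergence against the positive measure $\tau(E_X(\mathrm du)E_Y(\mathrm dv))$, where $E_X,E_Y$ are the spectral measures. Used in both directions, \eqref{breg} gives $\frac{\mathrm d}{\mathrm dt}\tau(\varphi(X+tH))=\tau(H\varphi'(X+tH))$. For $\varphi(t)=t\log t$, after rescaling one argument, it gives
\begin{equation}\label{rel}
\tau\bigl(X(\log Y-\log X)\bigr)\le\tau(X)\log\frac{\tau(Y)}{\tau(X)}.
\end{equation}
Since $1-(1+t)^{-1}\ge t/2$ on $[0,1]$, we also have
\begin{equation}\label{inv}
X^{-1}-(X+H)^{-1}\ge\tfrac12X^{-1}HX^{-1}\quad\text{if } 0\le H\le X\in\PP.
\end{equation}

We freely use the operator monotonicity of $\log t$, $-1/t$ and $t^\theta$, $0\le\theta\le1$. Given $r\ge0$ and positive $A,B$, put $\rho=1\vee2r$. We write $A\le_rB$ if $A^\rho\le B^\rho$, and we let $A+_rB=(A^\rho+B^\rho)^{1/\rho}$. Thus $A\le_rB$ means that both $A\le B$ and $A^{2r}\le B^{2r}$. For $r\le1/2$ these are the usual order and sum. We have
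\begin{equation}\label{ord}
\|B^{-r}A^r\|\le1\ \text{ if } A\le_rB\in\PP,\qquad \tau(A+_rB)\le\tau(A)+\tau(B),
\end{equation}
see Fack and Kosaki \cite[Theorem 4.9]{FK} for the second inequality. The polar decomposition $z=w|z|$ gives $z=|z^*|^{pr}w|z|^{ps}$. Therefore, for $A,B\in\PP$,
\begin{equation}\label{pol}
\|A^{-r}zB^{-s}\|\le1\quad\text{if } |z^*|^p\le_rA \text{ and } |z|^p\le_sB.
\end{equation}

\section{Proof of the running maximum theorem}\label{s.R}
We first work on one side of $x$. For $A,a\in\PP$ let
\[
g_r(A,a)=1-A^rQ^{-1}A^r,\quad\text{where}\quad Q=\begin{cases}(A+a)^{2r}&\text{for } r\le1/4,\\ A^{2r}+a^{2r}&\text{for } r>1/4.\end{cases}
\]
Since $Q\ge A^{2r}$ and $Q\ge a^{2r}$, the operator $g=g_r(A,a)$ satisfies
\begin{equation}\label{g}
0\le g\le1,\qquad \|(1-g)A^{-r}a^r\|=\|A^rQ^{-1}a^r\|\le1.
\end{equation}
One may think of $g$ as a soft indicator of the region where $A$ has not yet passed $a$. In the next lemma it is essential that $A^+$ does not depend on $a$.

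\begin{lemma}\label{step}
Let $r\ge0$ and $c_r=1/(2304(1\vee2r))$. There is a function $\Phi_r(A,a)$ on $\PP\times\PP$, nondecreasing in $A$ with respect to $\le_r$, such that
\begin{equation}\label{size}
0\le\Phi_r(A,a)\le2\sqrt{\tau(a)\tau(A+a)}
\end{equation}
and the following holds. Let $A\in\PP$, let $e$ be a projection, and let $h>0$ satisfy $24h\le A$. Then the von Neumann algebra generated by $A$ and $e$ contains an operator $A^+$ with
\begin{equation}\label{cost}
A\le_rA^+,\qquad\|A^+\|\le\|A\|+h,\qquad\tau(A^+)\le\tau(A)+h\tau(e),
\end{equation}
such that for every $a\in\PP$,
\begin{equation}\label{gain}
\tau\bigl(e\,g_r(A,a)\bigr)\ge\frac{\tau(e)}{12}\quad\text{implies}\quad\Phi_r(A^+,a)-\Phi_r(A,a)\ge c_rh\tau(e).
\end{equation}
\end{lemma}

\begin{proof}
We write $g=g_r(A,a)$. If $e=0$, we take $A^+=A$, so assume $e\ne0$.

We begin with the case $\mathbf{0\le r\le1/4}$. Let $\varphi(t)=t\log t$ and
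\[
\Phi_r(A,a)=\tau\bigl(\varphi(A+a)-\varphi(A)-\varphi(a)\bigr),\qquad A^+=A+he.
\]
Then \eqref{cost} is clear. The derivative of $\Phi_r(\cdot,a)$ in a direction $H\ge0$ is $\tau(H(\log(A+a)-\log A))\ge0$, so the function is nondecreasing. Also, $\Phi_r(tA,a)\to0$ as $t\to0$. By \eqref{rel} and $\log(1+u)\le\sqrt u$,
\[
0\le\Phi_r(A,a)=\int_0^1\tau\bigl(A(\log(tA+a)-\log(tA))\bigr)\dd t\le\int_0^1\sqrt{\tau(a)\tau(A)/t}\dd t,
\]
which proves \eqref{size}.

If $r=0$, then $g=0$ and \eqref{gain} is void. Let $r>0$. The operator $T(z)=(A+a)^{-z}A^z$ is a contraction for $0\le\re z\le1/2$. Hence the harmonic function
\[
u(z)=\re\tau\bigl(e(1-T(z))\bigr)
\]
is nonnegative in this strip, which contains the disc $|z-r|\le r$. By Harnack's inequality, $u(t)\ge u(r)\,t/(2r-t)$ for $0<t<r$. We have $u(0)=0$. Dividing by $t$ and letting $t\to0$ we get
\[
u(r)\le2r\,\tau\bigl(e(\log(A+a)-\log A)\bigr).
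\]
Since $g=1-T(r)^*T(r)\le2-T(r)-T(r)^*$ and $4r\le1$,
\begin{equation}\label{log}
\tau(eg)\le2u(r)\le\tau\bigl(e(\log(A+a)-\log A)\bigr).
\end{equation}
By the definition of the Bregman divergence,
\[
\Phi_r(A^+,a)-\Phi_r(A,a)=h\tau\bigl(e(\log(A+a)-\log A^+)\bigr)+F_\varphi(A+a,A^++a)+F_\varphi(A^+,A).
\]
Here $A^+\le\frac{25}{24}A$, so $\log A^+\le\log A+\frac1{24}$. By \eqref{breg} and \eqref{log} the increment is at least $h(\tau(eg)-\tau(e)/24)$, and \eqref{gain} follows.

The two remaining cases share a computation. Let $\theta=2r>1/2$. Let $\mathsf L$ and $\mathsf R$ be the left and right multiplications by $A$ on $L^2(\M)$. They are commuting positive invertible operators. Put $\Lambda=\frac12\log(\mathsf L\mathsf R^{-1})$, so that $\exp(z\Lambda)x=A^{z/2}xA^{-z/2}$. If $\kappa$ is the characteristic function of a probability measure $\mu$ on $\R$, then
\[
\kappa(\Lambda)e=\int A^{it/2}eA^{-it/2}\mu(\mathrm dt).
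\]
This operator lies between $0$ and $1$, has trace $\tau(e)$, and belongs to the algebra generated by $A$ and $e$. We recall that $1/\cosh t$, $t/\sinh t$ and $(\tanh t)/t$ are characteristic functions. See Bhatia and Parthasarathy \cite{BP} for these facts and for this way of using them.

Let $D_0=(\cosh\Lambda)^{-1}e$ and $Y=A^{1/2}gA^{-1/2}$. We have $2e=A^{1/2}D_0A^{-1/2}+A^{-1/2}D_0A^{1/2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cs}
\tau(eg)=\re\tau(YD_0)\le\tau(YD_0Y^*)^{1/2}\tau(e)^{1/2}.
\end{equation}
Consider the parallel sum
\[
G(A)=(A^{-\theta}+a^{-\theta})^{-1}=a^\theta-a^\theta Q^{-1}a^\theta.
\]
It increases with $A^\theta$ and is dominated by both $A^\theta$ and $a^\theta$. Note that $a^\theta Q^{-1}=1-A^\theta Q^{-1}=A^rgA^{-r}$. We will choose $A^+$ so that $H=(A^+)^\theta-A^\theta$ satisfies
\begin{equation}\label{H}
\tfrac h4A^{r-1/2}D_0A^{r-1/2}\le H\le A^\theta.
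\end{equation}
Then \eqref{inv} with $X=Q$ yields
\[
G(A^+)-G(A)\ge\tfrac12A^rgA^{-r}HA^{-r}gA^r\ge\tfrac h8A^{r-1/2}YD_0Y^*A^{r-1/2}.
\]
Therefore, if $\tau(eg)\ge\tau(e)/12$, then by \eqref{cs},
\begin{equation}\label{common}
\tau\bigl(A^{1-\theta}(G(A^+)-G(A))\bigr)\ge\frac h8\tau(YD_0Y^*)\ge\frac{h\tau(e)}{1152}.
\end{equation}

We now treat the case $\mathbf{1/4<r\le1/2}$. Let
\[
\Phi_r(A,a)=\tau\bigl(A^{1-\theta}G(A)\bigr),\qquad A^+=A+hD,
\]
where
\[
D=\kappa(\Lambda)e,\qquad\kappa(t)=\frac{\tanh t}{t}\cdot\frac{\theta t}{\sinh\theta t}.
\]
Since $\kappa$ is a characteristic function, \eqref{cost} holds. Both $A^{1-\theta}$ and $G(A)$ are positive and increase with $A$. Hence $\Phi_r$ is nondecreasing, and its increment is at least the left-hand side of \eqref{common}. By H\"older's inequality, $\Phi_r(A,a)\le\tau(A)^{1-\theta}\tau(a)^\theta$, which implies \eqref{size} because $\theta>1/2$.

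It remains to check \eqref{H}. The upper bound follows from $A^+\le2A$. If $\theta=1$, then $H=hD=hD_0$. If $\theta<1$, we use the formula $t^\theta=\frac{\sin\pi\theta}{\pi}\int_0^\infty\lambda^\theta\bigl(\frac1\lambda-\frac1{\lambda+t}\bigr)\dd\lambda$ and \eqref{inv} with $X=\lambda+A$. We obtain
\begin{align*}
H&\ge\frac h2\,\frac{\sin\pi\theta}{\pi}\int_0^\infty\lambda^\theta(\lambda+A)^{-1}D(\lambda+A)^{-1}\dd\lambda
=\frac h2\,\frac{\mathsf L^\theta-\mathsf R^\theta}{\mathsf L-\mathsf R}D\\
&=\frac h2(\mathsf L\mathsf R)^{r-1/2}\frac{\sinh\theta\Lambda}{\sinh\Lambda}\kappa(\Lambda)e
=\frac{h\theta}2A^{r-1/2}D_0A^{r-1/2},
\end{align*}
where the quotients are extended by continuity. This gives \eqref{H}.

Finally, we consider the case $\mathbf{r>1/2}$, which is not needed for Theorem~\ref{C}. Let
\[
\Phi_r(A,a)=\tau\bigl(G(A)^{1/\theta}\bigr),\qquad A^+=(A^\theta+H)^{1/\theta},\qquad H=hA^{r-1/2}D_0A^{r-1/2}.
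\]
The function $\Phi_r$ is nondecreasing and at most $\tau(a)$. We have $H\le hA^{\theta-1}\le A^\theta$. So \eqref{H} holds, and $\|A^+\|^\theta\le\|A\|^{\theta-1}(\|A\|+h)$. By \eqref{breg} with $\varphi(t)=-t^{1/\theta}$,
\[
\tau(A^+)\le\tau(A)+\theta^{-1}\tau(A^{1-\theta}H)\le\tau(A)+h\tau(e).
\]
This proves \eqref{cost}. By \eqref{breg} again,
\[
\Phi_r(A^+,a)-\Phi_r(A,a)\ge\theta^{-1}\tau\bigl(G(A^+)^{1/\theta-1}(G(A^+)-G(A))\bigr).
\]
Since $G(A^+)\le2A^\theta$ and $-1<1/\theta-1<0$, we have $G(A^+)^{1/\theta-1}\ge\frac12A^{1-\theta}$. Now \eqref{gain} follows from \eqref{common}.
\end{proof}

We next combine the two sides. Let $c=c_r\wedge c_s$. For $A,B,a,b\in\PP$ define
\[
V_{a,b}(A,B)=\tau(A+B)-\frac2c\bigl(\Phi_r(A,a)+\Phi_s(B,b)\bigr).
\]
Put $t=\tau(a+b)$ and $t'=\tau(A+B)$. By \eqref{size} the subtracted term is at most $4c^{-1}\sqrt{t(t+t')}\le\frac12(t+t')+8c^{-2}t$. Hence
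\begin{equation}\label{V}
\tau(A+B)\le2V_{a,b}(A,B)+(1+16c^{-2})\tau(a+b).
\end{equation}
We say that a pair $(a,b)\in\PP\times\PP$ \emph{dominates} $x$ if $\|a^{-r}xb^{-s}\|\le1$.

\begin{lemma}\label{halve}
Let $A,B\in\PP$, $x\in\M$, $\|A^{-r}xB^{-s}\|\le8$ and $\delta>0$. The von Neumann algebra generated by $A,B,x$ contains operators $\tilde A\ge_rA$ and $\tilde B\ge_sB$ such that $\|\tilde A^{-r}x\tilde B^{-s}\|\le4$ and
\[
V_{a,b}(\tilde A,\tilde B)\le V_{a,b}(A,B)+\delta\quad\text{for every pair $(a,b)$ dominating $x$.}
\]
\end{lemma}

\begin{proof}
Fix $h>0$ such that $24h\le A$ and $24h\le B$. Let $y=A^{-r}xB^{-s}$ have the polar decomposition $y=w|y|$. Put
\[
e'=\mathbf 1_{(3,\infty)}(|y|),\qquad v=we',\qquad e=vv^*.
\]
Then $\tau(e)=\tau(e')$, $3e'\le v^*y\le8e'$ and $0\le yv^*\le8e$. Let $A^+$ be given by Lemma~\ref{step} for $r,A,e,h$, and let $B^+$ be given by it for $s,B,e',h$.

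Suppose that $(a,b)$ dominates $x$, and write $g=g_r(A,a)$, $g'=g_s(B,b)$. By \eqref{g}, $\|(1-g)y(1-g')\|\le1$. Furthermore,
\[
|\tau(v^*gyg')|=|\tau(v^*gyg'e')|\le8\|gv\|_2\|g'e'\|_2\le4\tau(eg)+4\tau(e'g').
\]
We multiply the identity $y=(1-g)y(1-g')+gy+yg'-gyg'$ by $v^*$ and take traces. This gives
\[
3\tau(e)\le\tau(e)+12\tau(eg)+12\tau(e'g').
\]
Thus $\tau(eg)\ge\tau(e)/12$ or $\tau(e'g')\ge\tau(e')/12$. By \eqref{gain} one of the two potentials gains at least $ch\tau(e)$, and the other does not decrease. By \eqref{cost},
\begin{equation}\label{mono}
V_{a,b}(A^+,B^+)\le V_{a,b}(A,B).
\end{equation}

By \eqref{ord} the pair $(A^+,B^+)$ again satisfies the assumption of the lemma, so we may iterate with the same $h$. Let $A^{(k)},B^{(k)},y_k,e_k'$ be the objects obtained after $k$ steps. They do not depend on $(a,b)$. Some pair dominates $x$, for instance a pair of large scalars. For that pair \eqref{mono} and \eqref{V} show that $\tau(A^{(k)}+B^{(k)})$ is bounded. By \eqref{size} the potentials are bounded too, so $\sum_k\tau(e_k')<\infty$. In particular, $\liminf_kk\tau(e_k')=0$.

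Let $z_k=(A^{(k)})^ry_ke_k'(B^{(k)})^s$. By \eqref{cost} and $pr+ps=1$,
\[
\|z_k\|_p^p\le8^p(\|A\|+\|B\|+kh)\tau(e_k').
\]
We fix $k$ such that $\|z_k\|_p^p\le\delta/2$, and we define
\[
\tilde A=A^{(k)}+_r|z_k^*|^p,\qquad\tilde B=B^{(k)}+_s|z_k|^p.
\]
We have $x=(A^{(k)})^ry_k(1-e_k')(B^{(k)})^s+z_k$ and $\|y_k(1-e_k')\|\le3$. By \eqref{ord} and \eqref{pol}, $\|\tilde A^{-r}x\tilde B^{-s}\|\le3+1$. This last correction adds at most $\delta$ to the sum of the traces and does not decrease the potentials.
\end{proof}

We now construct $A_n$ and $B_n$. Let $A_0=B_0$ be the scalar with $\tau(A_0+B_0)=\varepsilon/4$. Given $A_{n-1}$ and $B_{n-1}$, choose an integer $j\ge0$ with $\|A_{n-1}^{-r}x_nB_{n-1}^{-s}\|\le8\cdot2^j$. We apply Lemma~\ref{halve} successively to
\[
2^{-j}x_n,\quad 2^{-j+1}x_n,\quad\dots,\quad x_n,
\]
each time starting from the pair just obtained. Let $(A_n,B_n)$ be the last pair. We choose the numbers $\delta$ so that their sum over the whole construction is at most $\varepsilon/4$. The resulting sequences are adapted and increase with respect to $\le_r$ and $\le_s$, respectively. They satisfy the first inequality in \eqref{run}.

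If $(a,b)$ dominates $x_1,\dots,x_n$, then it dominates all the operators used up to time $n$. So $V_{a,b}(A_n,B_n)\le\varepsilon/2$, and by \eqref{V},
\begin{equation}\label{end}
\tau(A_n+B_n)\le\varepsilon+(1+16c^{-2})\tau(a+b).
\end{equation}

To finish, we verify that the infimum defining $\|(x_k)_{k=1}^n\|_{r,s}$ may be restricted to $a,b\in\PP$. Let $x_k=a^ry_kb^s$ with $a,b\in L^1(\M)_+$. For $L>0$ the operators $z_k=x_k-(a\wedge L)^ry_k(b\wedge L)^s$ belong to $\M$. By H\"older's inequality, $\|z_k\|_p\to0$ as $L\to\infty$. For $\eta>0$ put
\[
a'=(a\wedge L)+_r\eta+_r|z_1^*/\eta|^p+_r\dots+_r|z_n^*/\eta|^p,
\]
and define $b'$ likewise, using $b$, $+_s$ and $|z_k/\eta|^p$. Then $a',b'\in\PP$. By \eqref{ord} and \eqref{pol},
\[
\|(a')^{-r}x_k(b')^{-s}\|\le\|y_k\|+\eta,\qquad\tau(a')\le\tau(a)+\eta\tau(1)+\eta^{-p}\sum_k\|z_k\|_p^p,
\]
and similarly for $\tau(b')$. It is enough to let $L\to\infty$ and then $\eta\to0$.

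Consequently, after rescaling, for every $\lambda>\|(x_k)_{k=1}^n\|_{r,s}$ there is a pair $(a,b)$ which dominates $x_1,\dots,x_n$ and has $\tau(a)=\tau(b)=\lambda^p$. Since $2(1+16c^{-2})\le K$, the inequality \eqref{end} yields \eqref{run}. Theorem~\ref{R} is proved.

\section{Proof of the Carleson inequalities}\label{s.C}
We first prove \textbf{the inequality \eqref{main}}. Put $x_n=0$ for $n>N$, and take $A_n,B_n$ from Theorem~\ref{R}. Let $\Delta A_1=A_1$ and $\Delta A_k=A_k-A_{k-1}$ for $k\ge2$. These are positive elements of $\M_k$, so by \eqref{carl},
\begin{equation}\label{parts}
\sum_{n=1}^N\tau(\alpha_nA_n)=\sum_{k=1}^N\tau\Bigl(\Delta A_k\,\E_k\sum_{n=k}^N\alpha_n\Bigr)\le\tau(A_N).
\end{equation}
The same holds for $\beta_n$ and $B_n$. The Araki--Lieb--Thirring inequality states that $\tau((XYX)^q)\le\tau(X^qY^qX^q)$ for positive $X,Y$ and $q\ge1$, see Kosaki \cite{Kosaki}. With $q=1/(2r)$ it gives $\|\alpha_n^rA_n^r\|_{1/r}\le\tau(\alpha_nA_n)^r$, and for $r=0$ this bound is trivial. By \eqref{run} and H\"older's inequality,
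\[
\|\alpha_n^rx_n\beta_n^s\|_p^p\le4^p\,\tau(\alpha_nA_n)^{pr}\,\tau(\beta_nB_n)^{ps}.
\]
We sum over $n$, use $pr+ps=1$ and \eqref{parts}, and let $\varepsilon\to0$. We get \eqref{main} with $C=4K^{1/p}\le8\cdot10^8$.

We next prove \textbf{the inequality \eqref{emb}}. By density we may assume that $f\in\M$. The polar decomposition shows that
\begin{equation}\label{block}
\begin{pmatrix}|f^*|^{2pr}&f\\ f^*&|f|^{2ps}\end{pmatrix}\ge0.
\end{equation}
We use the noncommutative Doob inequality \cite{Junge}, with the constant from \cite{JX1,JX2}. It says that for $1<q\le\infty$ and $0\le u\in L^q(\M)$ there is $U\in L^q(\M)$ such that $\E_nu\le U$ for all $n$ and $\|U\|_q\le C(q/(q-1))^2\|u\|_q$. Applying it to the diagonal entries of \eqref{block}, we find $a,b\in L^1(\M)_+$ such that
\[
\begin{pmatrix}a^{2r}&\E_nf\\ \E_nf^*&b^{2s}\end{pmatrix}\ge0,\qquad \tau(a)^r\tau(b)^s\le\frac{C\|f\|_p}{(1-2r)(1-2s)}.
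\]
(If $r=0$ or $s=0$, the corresponding entry equals $1$ and is left unchanged.) The positivity means that $\E_nf=a^ry_nb^s$ with $\|y_n\|\le1$. This is Junge's asymmetric maximal inequality, and \eqref{emb} follows from \eqref{main}.

We turn to \textbf{Corollary~\ref{half}}. Fix a cube $I_0$ and finitely many generations of its dyadic subcubes $I$. It suffices to bound, uniformly, the integral over the union of the boxes $I\times(\ell(I)/2,\ell(I)]$. The integral of a function with values in a finite-dimensional space lies in the convex cone generated by its range. Therefore on each box we may replace $\nu$ by finitely many point masses $\nu_{I,j}\ge0$ at points $z_{I,j}$, without changing the integrals of $W$ and of $\|W^r(Pf)W^s\|_{S_p}^p$.

Let $\M$ consist of the bounded matrix functions on $I_0$, with $\tau=\int_{I_0}\tr$. We order the pairs $(n,j)$ lexicographically, and let $\M_{n,j}$ consist of the functions constant on the cubes of generation $n$. Summing over these cubes, put
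\[
\alpha_{n,j}=\beta_{n,j}=\sum_I\frac{\nu_{I,j}}{|I|}W(z_{I,j})\mathbf 1_I,\qquad x_{n,j}=\sum_IPf(z_{I,j})\mathbf 1_I.
\]
Then \eqref{carl} holds, and the sum in \eqref{main} is the integral we want to bound. For $1<q\le\infty$ and $0\le u\in L^q(\R^d;S_q)$ there is $U$ such that $\|U\|_q\le C(d,q)\|u\|_q$ and $Pu(\cdot,t)\le U$ for all $t>0$, see \cite[Chapter 3]{Mei} and \cite{JX2}. If $z_{I,j}=(y,t)$ and $y'\in I$, then the Poisson kernels at $(y,t)$ and $(y',t)$ are comparable. Hence $Pu(z_{I,j})\le C(d)U$ almost everywhere on $I$. Using \eqref{block} as before, we get $\|x\|_{r,s}\le C(d,r,s)\|f\|_p$, and \eqref{main} gives the result.

To obtain \textbf{the representation in Corollary~\ref{sparse}}, we define for self-adjoint $z_n,z_n'\in L^1(\M)$,
\[
\mathcal N(z,z')=\inf\{\tau(a):\ a\ge0,\ a\ge z_n,\ a\ge z_n'\text{ for } n=1,\dots,N\}.
\]
This functional is sublinear and at most $\sum_n(\|z_n\|_1+\|z_n'\|_1)$. By \eqref{p1}, $\sum_n\tau(\alpha_nx_n)\le C\mathcal N(x,-x)$ for self-adjoint adapted $x$. By the Hahn--Banach theorem there are self-adjoint $u_n,v_n\in\M$ such that $\alpha_n=\E_n(u_n-v_n)$ and
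\[
\sum_n\tau(u_nz_n+v_nz_n')\le C\mathcal N(z,z')\quad\text{for all } z,z'.
\]
Taking $z_n,z_n'\le0$ we see that $u_n,v_n\ge0$. Taking $z_n=z_n'=a\ge0$ we see that $\sum_n(u_n+v_n)\le C$.

We close the section with \textbf{the bound in Proposition~\ref{vec}}. The argument is the chaining used for L\'epingle's inequality, see Pisier and Xu \cite{PX}. We restrict the time to $n\le N$, and in this proof we write $f_n^*=\max_{k\le n}|f_k|$. By approximation, \eqref{test} extends to $\F_k$-measurable $\xi$. Therefore every adapted sequence $(\xi_n)$ with $\xi_0=0$ satisfies
\begin{equation}\label{jump}
\E\sum_n|T_n\xi_n|^p\le\E\sum_k\mathbf 1_{\xi_k\ne\xi_{k-1}}\sum_{n\ge k}|T_n\xi_k|^p\le\E\sum_k\mathbf 1_{\xi_k\ne\xi_{k-1}}|\xi_k|^p.
\end{equation}
For $j\ge0$ let $f_0^j=0$. Put $f_n^j=f_n$ if $|f_n-f_{n-1}^j|>2^{-j}f_n^*$, and $f_n^j=f_{n-1}^j$ otherwise. Then $f^0_n=0$ and $|f_n-f_n^j|\le2^{-j}f_n^*$. Let $J_j$ be the set of times at which $f^j$ changes. Let $\sigma_j$ be the square function of the martingale sampled at these stopping times and at $N$, its first value being counted as an increment. The Burkholder inequality in Hilbert space \cite{Burkholder} gives $\|\sigma_j\|_p\le(p-1)\|f\|_p$. By the inequalities of H\"older and Doob,
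\[
\E\sum_{k\in J_j}(f_k^*)^p\le4^j\,\E\bigl[(f_N^*)^{p-2}\sigma_j^2\bigr]\le4^j2^{p-2}p^2\|f\|_p^p.
\]
The sequence $\xi_n=f_n^{j+1}-f_n^j$ changes only on $J_j\cup J_{j+1}$, and $|\xi_n|\le2^{1-j}f_n^*$. By \eqref{jump},
\[
\Bigl(\E\sum_n|T_n(f_n^{j+1}-f_n^j)|^p\Bigr)^{1/p}\le C2^{-j(1-2/p)}\|f\|_p
\]
with an absolute constant $C$. We sum over $j\ge0$ and let $N\to\infty$.

\section{Proof of sharpness}\label{s.S}
By taking adjoints, it is enough to discuss the exponent $r$.

We first show that \eqref{main} fails for $\mathbf{r>1/2}$. Let $\M=\M_n$ be the algebra of $N\times N$ matrices with the usual trace. Let $\alpha_n$ be the $n$-th coordinate projection and $\beta_n=1/N$. Let every $x_n$ be the projection onto the line spanned by $(1,\dots,1)$. Then $\|x\|_{r,s}\le1$, while the left-hand side of \eqref{main} equals $N^{1/p-1/2-s}=N^{r-1/2}$.

We next show that \eqref{emb} fails for $\mathbf{r\ge1/2}$. As in \cite{NPTV}, the logarithm comes from triangular truncation. Let $\epsilon_1,\dots,\epsilon_N$ be independent symmetric signs with their natural filtration $(\F_n)$. Let $e_1,\dots,e_N$ be the standard basis of $\CC^N$, and put
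\[
f=\frac1{\sqrt N}\sum_{j=1}^N\epsilon_je_j,\qquad \eta_n=\sum_{j=1}^n\frac{\epsilon_je_j}{n-j+1}.
\]
For $\xi\in\CC^N$, Hilbert's inequality gives
\begin{equation}\label{hilb}
\E\Bigl[\sum_{n\ge k}|\langle\xi,\eta_n\rangle|^2\Bigm|\F_k\Bigr]
=\sum_{n\ge k}\Bigl|\sum_{j\le k}\frac{\epsilon_j\xi_j}{n-j+1}\Bigr|^2+\sum_{k<j\le n}\frac{|\xi_j|^2}{(n-j+1)^2}\le\pi^2|\xi|^2.
\end{equation}
So $\alpha_n=\pi^{-2}\eta_n\eta_n^*$ and $\beta_n=1/N$ are Carleson sequences of random matrices. We have $|f|=1$, $1\le|\eta_n|\le2$ and $\langle\E_nf,\eta_n\rangle\ge N^{-1/2}\log(n+1)$. We regard $f$ as a matrix with one nonzero column and take $\tau=\E\tr$. For $r>0$ the left-hand side of \eqref{emb} is then at least
\[
c(r,s)N^{r-1/2}\log N,
\]
where $c(r,s)>0$ is bounded below for $r,s\le1/2$. This is unbounded in $N$ if $r\ge1/2$. If $r<1/2$, then taking $\log N$ of order $(1-2r)^{-1}$ shows that the factor $(1-2r)^{-1}$ in \eqref{emb} cannot be improved.

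The same example settles Proposition~\ref{vec} for $\mathbf{1\le p\le2}$. Let $T_n\xi=\pi^{-1}N^{1/2-1/p}\langle\xi,\eta_n\rangle e_1$. By \eqref{hilb} and H\"older's inequality, \eqref{test} holds. On the other hand, $\sum_n|T_nf_n|^p\ge\pi^{-p}N^{-1}\sum_n\log^p(n+1)$, which tends to infinity with $N$.

It remains to exclude $\mathbf{v_n=0}$ in Corollary~\ref{sparse}. We imitate the standard lower bound for online set cover, see \cite{BN}. Let $\omega$ be uniformly distributed in $\{1,\dots,2^L\}$. For $k=0,\dots,L$ let $I_k$ be the dyadic block of length $2^{L-k}$ containing $\omega$. For each block $I$ fix an orthonormal basis $(\xi_{I,j})_{j=1}^{|I|}$ of $\CC^I\subset\CC^{2^L}$ whose coordinates in $I$ all have modulus $|I|^{-1/2}$. We order the pairs $(k,j)$ lexicographically, let $\M_{k,j}$ consist of the matrix functions of $I_k$, and put
\[
\alpha_{k,j}=\tfrac12\xi_{I_k,j}\xi_{I_k,j}^*.
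\]
Let $\Pi_k$ be the projection onto $\CC^{I_k}$. Then $\sum_j\alpha_{k,j}=\Pi_k/2$ and $\E[\Pi_k|I_l]=2^{l-k}\Pi_l$ for $l\le k$, so the sequence is Carleson.

Suppose that $\alpha_{k,j}=\E[u_{k,j}|I_k]$ with $u_{k,j}\ge0$. Since $\alpha_{k,j}$ has rank one, $u_{k,j}=w_{k,j}\alpha_{k,j}$ with scalar random variables $w_{k,j}$ of mean $1$. Therefore
\[
\Bigl\|\sum_{k,j}u_{k,j}\Bigr\|\ge\E\sum_{k,j}\langle u_{k,j}e_\omega,e_\omega\rangle=\sum_{k,j}\frac{\E w_{k,j}}{2\cdot2^{L-k}}=\frac{L+1}2.
\]
This ends the proof of the negative statements.

\begin{thebibliography}{99}
\bibitem{BP} R. Bhatia and K. R. Parthasarathy, Positive definite functions and operator inequalities, \emph{Bull. London Math. Soc.} 32 (2000), 214--228.
\bibitem{BW} K. Bogdan and M. Wi\k{e}cek, Burkholder inequality by Bregman divergence, arXiv preprint, 2021.
\bibitem{BN} N. Buchbinder and J. Naor, The design of competitive online algorithms via a primal-dual approach, \emph{Found. Trends Theor. Comput. Sci.} 3 (2009), 93--263.
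\bibitem{Burkholder} D. L. Burkholder, Sharp inequalities for martingales and stochastic integrals, \emph{Ast\'erisque} 157--158 (1988), 75--94.
\bibitem{CR} L. Cadilhac and \'E. Ricard, Revisiting the Marcinkiewicz theorem for noncommutative maximal functions, arXiv preprint, 2022.
\bibitem{Carleson} L. Carleson, Interpolations by bounded analytic functions and the corona problem, \emph{Ann. of Math.} 76 (1962), 547--559.
\bibitem{Cuculescu} I. Cuculescu, Martingales on von Neumann algebras, \emph{J. Multivariate Anal.} 1 (1971), 17--27.
\bibitem{CT} A. Culiuc and S. Treil, The Carleson embedding theorem with matrix weights, \emph{Int. Math. Res. Not.} (2019), 3301--3312.
\bibitem{FK} T. Fack and H. Kosaki, Generalized $s$-numbers of $\tau$-measurable operators, \emph{Pacific J. Math.} 123 (1986), 269--300.
\bibitem{Garsia} A. M. Garsia, \emph{Martingale Inequalities: Seminar Notes on Recent Progress}, Benjamin, 1973.
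\bibitem{HJP} G. Hong, M. Junge and J. Parcet, Algebraic Davis decomposition and asymmetric Doob inequalities, \emph{Comm. Math. Phys.} 346 (2016), 995--1019.
\bibitem{Junge} M. Junge, Doob's inequality for non-commutative martingales, \emph{J. Reine Angew. Math.} 549 (2002), 149--190.
\bibitem{JX1} M. Junge and Q. Xu, On the best constants in some non-commutative martingale inequalities, \emph{Bull. London Math. Soc.} 37 (2005), 243--253.
\bibitem{JX2} M. Junge and Q. Xu, Noncommutative maximal ergodic theorems, \emph{J. Amer. Math. Soc.} 20 (2007), 385--439.
\bibitem{Katz} N. H. Katz, Matrix valued paraproducts, \emph{J. Fourier Anal. Appl.} 3 (1997), 913--921.
\bibitem{Kosaki} H. Kosaki, An inequality of Araki--Lieb--Thirring (von Neumann algebra case), \emph{Proc. Amer. Math. Soc.} 114 (1992), 477--481.
\bibitem{LN} A. K. Lerner and F. Nazarov, Intuitive dyadic calculus: the basics, \emph{Expo. Math.} 37 (2019), 225--265.
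\bibitem{Mei} T. Mei, Operator valued Hardy spaces, \emph{Mem. Amer. Math. Soc.} 188 (2007), no. 881.
\bibitem{NPTV} F. Nazarov, G. Pisier, S. Treil and A. Volberg, Sharp estimates in vector Carleson imbedding theorem and for vector paraproducts, \emph{J. Reine Angew. Math.} 542 (2002), 147--171.
\bibitem{NTV} F. Nazarov, S. Treil and A. Volberg, Counterexample to the infinite-dimensional Carleson embedding theorem, \emph{C. R. Acad. Sci. Paris S\'er. I Math.} 325 (1997), 383--388.
\bibitem{Pisier} G. Pisier, Non-commutative vector valued $L_p$-spaces and completely $p$-summing maps, \emph{Ast\'erisque} 247 (1998).
\bibitem{PX} G. Pisier and Q. Xu, The strong $p$-variation of martingales and orthogonal series, \emph{Probab. Theory Related Fields} 77 (1988), 497--514.
\bibitem{Stein} E. M. Stein, \emph{Harmonic Analysis: Real-Variable Methods, Orthogonality, and Oscillatory Integrals}, Princeton University Press, 1993.
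\bibitem{TRW} K. Tsuda, G. R\"atsch and M. K. Warmuth, Matrix exponentiated gradient updates for on-line learning and Bregman projection, \emph{J. Mach. Learn. Res.} 6 (2005), 995--1018.
\end{thebibliography}

\end{document}
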